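# A Subexponential Algorithm for Combinatorial Linear Programs with Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear programs whose constraint matrix consists of an integer matrix of bit length $L$ and $k$ further rows. These rows, the right-hand side and the objective are arbitrary rational data. We give a randomized algorithm that solves such a problem exactly in an expected number of $2^{O(\sqrt{k\log k})}L^{O(1)}$ arithmetic operations, where the exponent of $L$ is an absolute constant. In the general bounds previously known to us, this exponent grows at least linearly with $k$. Tardos's strongly polynomial bound therefore survives, with randomization, the addition of $O(\log^2L/\log\log L)$ arbitrary constraints. The same holds for arbitrary variables in place of arbitrary constraints. A deterministic version takes $k^{O(k)}L^{O(\log k)}$ operations.

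**Key words:** Linear programming, homogeneous model, side constraints, strongly polynomial algorithm

## 1 Introduction

We study the linear programming problem

$$
(LP)\qquad \text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad Dx=h,\quad x\ge0,
$$

where $A\in Z^{m\times n}$, and $D\in Q^{k\times n}$, $b$, $c$, $h$ are arbitrary rational data. The rows of $D$ are called side constraints. The dual problem is

$$
(LD)\qquad \text{maximize } b^Ty+h^T\lambda\quad\text{subject to}\quad A^Ty+D^T\lambda\le c,
$$

in which they become $k$ side variables. Throughout, $L\ge m+n+4$ is the bit length of $A$ **alone**. An operation is an addition, subtraction, multiplication, division or comparison. We assume that $A$ has full row rank and that $2\le k\le n$, which Gaussian elimination and padding can arrange. The all-one vector is $e$, the $i$th unit vector is $e_i$, and $\log$ is to base 2.

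Two classical results bound the work without reference to the size of some of the data. If there are no side constraints, Tardos [17] solves (LP) in $L^{O(1)}$ operations, and Vavasis and Ye [18] do so with an interior-point method. If there are only side constraints, Megiddo [14] solves it in a number of operations linear in $n$ for fixed $k$. The algorithms of Clarkson [6], Kalai [12] and Matoušek, Sharir and Welzl [13] reduce the dependence on $k$ to $2^{O(\sqrt{k\log k})}$.

The homogeneous and self-dual model of Ye, Todd and Mizuno [20] suggests that these results belong together. In that model $b$ and $c$ are rows and columns of the constraint matrix. Xu and Ye [19] made the point sharper by showing that the Newton system for the model needs no residual terms, so that $b$ and $c$ have no special role in it. From this viewpoint, Tardos's theorem says that a thin border of arbitrary numbers around an integer matrix costs nothing. One may then ask how many arbitrary rows can be added at no cost.

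Norton, Plotkin and Tardos [16] and Cohen and Megiddo [7] showed by multidimensional parametric search that a fixed number can be added. The exponent of $L$ in their bounds grows at least linearly with $k$. It stays fixed for special problems, such as those with suitable parallel algorithms of polylogarithmic depth [1, 7]. No such parallel algorithm is known for minimum cost flow or for general $A$.

Path-following methods meet a different obstacle. Their iteration count is governed by the straight line complexity of the central path [3], which can be $2^{\Omega(k)}$ even when $A$ is empty [2]. Dadush et al. [8] also note that it is unclear how this complexity behaves under the self-dual formulation.

In this paper we prove that (LP) and (LD) can be solved exactly in an expected number of

$$
2^{O(\sqrt{k\log k})}\,L^{O(1)}
$$

operations. This is the product of the bounds for the two extreme cases. It follows from a reduction to linear programs with $k+1$ rows, and the reduction is polynomial whenever $k$ is polylogarithmic in $L$. To our knowledge, no bound of the form $f(k)L^{O(1)}$ was known for any function $f$.

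The multipliers of the side constraints lie in a space of dimension $k+1$ and must satisfy exponentially many inequalities. We assign to these inequalities a depth of polynomial range, with the following property. If a multiplier satisfies all inequalities up to some depth, then those that it violates lie in a single region with a short description. Radon's theorem then lets us multiply the depth reached, using a number of recursive calls that is polynomial in $k$. Random sampling keeps the lists of regions short.

Several ingredients are borrowed. The master problem is that of Dantzig and Wolfe [9]. The reweighting in Lemma 5 is Clarkson's [6], and Chan [4] used Clarkson's algorithm recursively on implicitly given constraints. The construction in Lemma 3 is due to Miller and Sheehy [15]. Lemma 7 is a variable-fixing argument in the manner of [17], and Lemma 9 uses the ellipsoid of Dikin [10]. From [19] we take the viewpoint only, since our algorithm does not follow a central path.

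We use three published results. In each, all numbers computed have length polynomial in that of the input.

**(T)** [17] A linear program can be solved in a number of operations polynomial in the bit length of its constraint matrix. The algorithm finds primal and dual optimal solutions when they exist.

**(F)** [11] Given $0\ne b\in Q^m$ and an integer $\Gamma\ge2$, one can find in $(m\log\Gamma)^{O(1)}$ operations nonzero integer vectors $v_1,\dots,v_g$, with $g\le m$, of length $(m\log\Gamma)^{O(1)}$, and numbers $\theta_i>0$ such that

$$
b=\sum_i\theta_iv_i,\qquad \theta_{i+1}\|v_{i+1}\|_\infty\le\theta_i/\Gamma .
$$

**(S)** [6, 13] A linear program with $d$ equations and $M$ nonnegative variables can be solved, together with its dual, in an expected number of $O(d^2M)+2^{O(\sqrt{d\log d})}$ operations. If it is infeasible, a Farkas certificate is found within the same bound.

Section 2 puts (LP) in homogeneous form, and Section 3 gives a generic algorithm. Section 4 applies that algorithm twice to obtain the main theorem. Section 5 treats a deterministic special case.

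## 2 A homogeneous model with an integer cone

We first move the large numbers in $b$ into the side constraints and the objective.

**Lemma 1.** *In $L^{O(1)}$ operations one can find rational vectors $b^1,\dots,b^g$ of total length $L^{O(1)}$ and numbers $\alpha_l\ge0$ such that*

$$
\{x\ge0:Ax=b\}=\sum_{l=1}^g\alpha_l\,\{x\ge0:Ax=b^l\}. \tag{1}
$$

**Proof.** If $b=0$, take $g=1$, $b^1=0$ and $\alpha_1=1$. Otherwise let $\Delta=2^{O(L)}$ be a positive integer bounding all minors of $A$, and apply (F) with $\Gamma=m\Delta+1$. Put

$$
\rho_1=1,\qquad \rho_{i+1}=\frac{\rho_i}{\Gamma\|v_{i+1}\|_\infty},\qquad b^l=\sum_{i\le l}\rho_iv_i .
$$

The ratios $\theta_i/\rho_i$ are nonincreasing. Hence $b=\sum_l\alpha_lb^l$, where $\alpha_l=\theta_l/\rho_l-\theta_{l+1}/\rho_{l+1}\ge0$ for $l<g$, and $\alpha_g=\theta_g/\rho_g>0$. This proves the inclusion $\supseteq$ in (1).

Let $z$ be an integer vector with $\|z\|_1\le\Gamma-1$, and let $i$ be the first index with $z^Tv_i\neq0$, if there is one. Then

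$$
\Big|\sum_{j>i}\theta_jz^Tv_j\Big|<(\Gamma-1)\,\theta_i\,(\Gamma^{-1}+\Gamma^{-2}+\cdots)=\theta_i ,
$$

so $z^Tb$ has the sign of $z^Tv_i$. The same estimate holds with $\rho$ in place of $\theta$. Thus $z^Tb^l$ is zero or has the sign of $z^Tb$. Taking for $z$ the rows of the adjugate of a basis matrix, we see that every basis feasible for $b$ is feasible for all $b^l$.

Every vertex of the left side of (1) therefore belongs to the right side, which is convex. A recession direction can be added to the last summand, because $\alpha_g>0$. **Q.E.D.**

Introduce a homogenizing variable $\tau$. By (1), (LP) is equivalent to minimizing $c^T\sum_l\alpha_lx^l$ over nonnegative $(x^1,\dots,x^g,\tau)$ with

$$
Ax^l-b^l\tau=0\quad(1\le l\le g),\qquad \tau=1,\qquad D\sum_l\alpha_lx^l=h .
$$

From now on $x\in R^N$ denotes the whole vector of variables, and we write the model as

$$
(HLP)\qquad\text{minimize } w^Tx\quad\text{subject to}\quad Hx=\bar h,\quad x\in\mathcal C=\{x\ge0:Gx=0\}.
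$$

Here $G$ is an integer matrix of length $L^{O(1)}$, the matrix $H$ has $d=k+1$ rows, and $\bar h=(1,h)$.

Let $f(\lambda)$ be an affine map from $R^d$ to $R^N$. A *master* for $f$ is a routine that receives a finite set $X\subset\mathcal C$. It either stops the computation or returns a $\lambda$ with $f(\lambda)^Tp\ge0$ for all $p\in X$.

A *completion* is a procedure that calls a master repeatedly. Unless it is stopped, it returns a point $\bar\lambda$ in the convex hull of the master's answers such that

$$
f(\bar\lambda)^Tx\ge0\qquad\text{for all }x\in\mathcal C. \tag{2}
$$

**Lemma 2.** *Two completions and one call of (T) suffice to find optimal solutions of (LP) and (LD), or to show that (LP) is infeasible or unbounded. Each call of the masters used is a linear program with $d$ equations and at most $|X|+d$ nonnegative variables.*

**Proof.** First take $f(\lambda)=-H^T\lambda$. The master tries to solve $\sum_{p\in X}\omega_pHp=\bar h$ with $\omega\ge0$. If it succeeds, it stops the computation and keeps the support $X_0$ of a basic solution. Otherwise it returns a Farkas certificate $\lambda$, normalized by $\bar h^T\lambda=1$. If the completion is never stopped, then $\bar h^T\bar\lambda=1$, and (2) shows that (HLP) is infeasible.

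Suppose that $X_0$ has been found, and take $f(\lambda)=w-H^T\lambda$. The master now solves

$$
\text{minimize }\sum_{p\in X\cup X_0}\omega_pw^Tp\quad\text{subject to}\quad\sum_{p\in X\cup X_0}\omega_pHp=\bar h,\quad\omega\ge0 .
$$

If this problem is unbounded, so is (LP), and the master stops the computation. Otherwise it returns a dual optimal solution $\lambda$, for which $\bar h^T\lambda$ is the optimal value.

Let $v$ be the least of these optimal values over all calls. Then $\bar h^T\bar\lambda\ge v$. By (2), every feasible $x$ satisfies

$$
w^Tx=f(\bar\lambda)^Tx+\bar h^T\bar\lambda\ge v .
$$

Hence the best solution found by the master is optimal.

Finally, write $\bar\lambda=(\lambda_0,\lambda')$. By (1) and (2), the minimum of $(c-D^T\lambda')^Tx$ over the left side of (1) is at least $\lambda_0$. So (T) gives a $y$ with $A^Ty+D^T\lambda'\le c$ and $b^Ty\ge\lambda_0$. The dual objective at $(y,\lambda')$ is at least $v$, so this pair is optimal. **Q.E.D.**

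## 3 A generic algorithm

A *graded family* on $R^d$ is a collection of objects called *regions*. Each region $R$ has a set of *constraints*. A constraint is a convex subset of $R^d$, and a point outside it is said to *violate* it. Each constraint of $R$ has a nonnegative *depth* in $R$. It may also be a constraint of other regions, with other depths.

For an integer $s\ge1$, let $K(R,s)$ be the intersection of the constraints of $R$ of depth at most $s$. We require two properties, in terms of an integer parameter $\ell\ge\max\{d,L\}$ with $\ell=L^{O(1)}$.

**(G1)** Each $K(R,s)$ is defined by at most $2^\ell$ linear inequalities.

**(G2)** A procedure $\mathrm{Cut}(R,s,\lambda)$ decides in $L^{O(1)}$ operations whether $\lambda\in K(R,s)$. If so, it returns a region $R'$ with the following property: every constraint of $R$ violated by $\lambda$ is a constraint of $R'$, and its depth in $R'$ is smaller by at least $s/2$.

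We allow an empty region, which has no constraints. We also assume a *base routine*. Given a list of regions, it returns a point lying in $K(R,1)$ for every $R$ in the list, or stops the computation.

Our aim is to reach depth $\ell$. We need a way to combine several points into one.

**Lemma 3.** *Let $r\ge2$ be a power of two. Given $(d+1)^2r$ points of $Q^d$, one can find in $2^{O(\log d\log r)}$ operations a point $\bar\lambda$ of their convex hull with the following property: if $\bar\lambda$ violates a convex set, then so do at least $r$ of the given points. If the points have length at most $B$, then $\bar\lambda$ has length $d^{O(1)}B$, and all intermediate numbers have length $2^{O(\log d\log r)}B$.*

**Proof.** We follow [15], and distinguish the given points by their indices. A bundle of order $i$ consists of a center and $2^i$ disjoint groups of the given points. Each group is affinely independent and has the center in its convex hull. We show that a bundle of order $i$ can be built from any $(d+1)^22^i$ points. For $i=0$ this is trivial.

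For $i\ge1$, build $d+2$ bundles of order $i-1$ in succession, each from points that do not occur in the previous ones. This is possible because $d+1$ such bundles occupy at most $(d+1)^22^{i-1}$ points.

An affine dependence among the $d+2$ centers splits them into two parts whose convex hulls have a common point (Radon's theorem). Take this point as the new center. For each part and each $a\le2^{i-1}$, merge the $a$th groups of the bundles in that part. Then reduce the union to an affinely independent set by Carathéodory's procedure. This gives $2^i$ groups.

A bundle of order $\log r$ thus costs $(d+2)^{\log r}(dr)^{O(1)}$ operations. Each order multiplies the length of the center by $d^{O(1)}$.

The intersection of the $r$ final simplices is a polytope in $R^d$, defined by $O(dr)$ linear constraints of length $d^{O(1)}B$. Move the center to a vertex $\bar\lambda$ of this polytope, making one more independent constraint tight at each step. A vertex has length $d^{O(1)}B$. If it violates a convex set, then so does some point of each group. **Q.E.D.**

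Let $r$ be the least power of two that is at least $\max\{8,\sqrt{\log\ell}\}$. With a sufficiently large absolute constant $c_0$, put

$$
C=r/4,\qquad t=(d+1)^2r,\qquad M_0=c_0d^3\ell .
$$

The algorithm consists of two procedures that call each other.

**Generic algorithm**

$\mathrm{Solve}(\mathcal L,i)$, for a list $\mathcal L$ of at most $M_0$ regions.

1. If $i=0$, return the answer of the base routine.
2. Put $s=C^{i-1}$, and $R_\emptyset=R$ for each $R\in\mathcal L$.
3. For $j=1,\dots,t$ do the following.
   - Let $\mathcal L_j$ list the regions $R_S$ with $R\in\mathcal L$, $S\subseteq\{1,\dots,j-1\}$ and $|S|<r$.
   - Let $\lambda_j=\mathrm{Sample}(\mathcal L_j,i-1)$.
   - For each $R_S\in\mathcal L_j$, put $R_{S\cup\{j\}}=\mathrm{Cut}(R_S,s,\lambda_j)$.
4. Return the point that Lemma 3 gives for $\lambda_1,\dots,\lambda_t$.

$\mathrm{Sample}(\mathcal L,i)$, for a list $\mathcal L$ of $M\le M_0t^r$ regions.

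1. Give each region weight 1. Let $r'\ge2$ be the least power of two exceeding $2\log M$. Put $t'=(d+1)^2r'$ and $\delta=1/(3(d+1)^2)$.
2. Until $t'$ points have been kept, repeat the following round.
   - Draw $M_0$ regions independently, with probabilities proportional to the weights. Apply $\mathrm{Solve}(\cdot,i)$ to them, and call the answer $\lambda$.
   - Use Cut to find $V(\lambda)=\{R\in\mathcal L:\lambda\notin K(R,C^i)\}$.
   - If $V(\lambda)$ has at most a fraction $\delta$ of the total weight, keep $\lambda$ and double the weights in $V(\lambda)$.
3. Return the point that Lemma 3 gives for the kept points.

We call a procedure *correct at level $i$* if its answer lies in $K(R,C^i)$ for every $R$ in its list. Solve is correct at level 0 by assumption.

**Lemma 4.** *If Sample is correct at level $i-1$, then Solve is correct at level $i$.*

**Proof.** We have $|\mathcal L_j|\le M_0t^r$. Also $\lambda_j\in K(R_S,s)$ for every $R_S\in\mathcal L_j$, so all the cuts in step 3 return regions.

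Suppose that the answer violates a constraint $\xi$ of some $R\in\mathcal L$. By Lemma 3, there is a set $S$ of $r$ indices such that $\lambda_j$ violates $\xi$ for each $j\in S$. Apply (G2) to these indices in increasing order. It shows that $\xi$ is a constraint of $R_S$, with a depth smaller by at least $rs/2$ than its depth in $R$.

Depths are nonnegative. The depth of $\xi$ in $R$ is therefore at least $rs/2>C^i$. **Q.E.D.**

**Lemma 5.** *If Solve is correct at level $i$, then so is Sample. The expected number of rounds of Sample is at most $2t'$.*

**Proof.** The total weight never exceeds $M(1+\delta)^{t'}$. Hence a given region belongs to $V(\lambda)$ for at most

$$
\log M+t'\log(1+\delta)<\frac{r'}2+\frac{r'}{3}\log\mathrm e<r'
$$

of the kept points, where $\mathrm e$ is Euler's number. Since $K(R,C^i)$ is convex, Lemma 3 shows that it contains the answer.

By (G1), the set $V(\lambda)$ is determined by the signs of at most $M2^\ell$ affine functions of $\lambda\in R^d$. So it takes at most $(M2^{\ell+1}+1)^d$ values as $\lambda$ ranges over $R^d$. The probability that the sample misses one of these sets having relative weight above $\delta$ is at most

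$$
(M2^{\ell+1}+1)^d(1-\delta)^{M_0}. \tag{3}
$$

We have $\log M\le\log M_0+r\log t=O(\log c_0+\log^{3/2}\ell)$. Thus (3) is at most $1/2$ when $c_0$ is large enough.

The set $V(\lambda)$ obtained in a round is disjoint from the sample. Each round therefore keeps its point with probability at least $1/2$, whatever happened earlier. **Q.E.D.**

Write $\Phi$ for any quantity bounded by

$$
L^{O(1+\log k/\log\log L)}. \tag{4}
$$

A product of a bounded number of such quantities is again of this form.

**Corollary 6.** *Let $\mathcal L$ be a list of at most $M_0$ regions. Unless it is stopped, the generic algorithm finds a point that lies in $K(R,\ell)$ for all $R\in\mathcal L$ and in the convex hull of the base routine's answers. In expectation it makes $\Phi$ calls of the base routine, each on at most $M_0$ regions, and $\Phi$ other operations. The points that it forms are longer than the base routine's answers by a factor of at most $\Phi$.*

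**Proof.** Call $\mathrm{Solve}(\mathcal L,i^*)$ with $i^*=\lceil\log\ell/\log C\rceil$. Since $C\ge r^{1/3}$, we have $i^*=O(\log\ell/\log\log\ell)$. Correctness follows from Lemmas 4 and 5 by induction.

A call of Solve generates in expectation at most $2t\max t'=(d\log\ell)^{O(1)}$ calls at the level below. This bound holds conditionally on the past. The expected number of calls at all levels is therefore

$$
(d\log\ell)^{O(\log\ell/\log\log\ell)}\le\Phi .
$$

Every list has at most $M_0t^r=\ell^{O(1)}(d\log\ell)^{O(\sqrt{\log\ell})}\le\Phi$ members. Every use of Lemma 3 costs $2^{O(\log d\log\log\ell)}\le\Phi$ operations.

A point passes through Lemma 3 twice at each level. Its length thus grows by a total factor of $d^{O(i^*)}\le\Phi$. **Q.E.D.**

## 4 A $2^{O(\sqrt{k\log k})}L^{O(1)}$-operation algorithm

We build a completion from two graded families. The first reduces (2) to conditions on the interiors of faces. The second reduces those conditions to finite sets of points.

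Let $P=\{x\in\mathcal C:e^Tx=1\}$. If $P$ is empty then (HLP) is infeasible, so assume that it is not. By Cramer's rule, we can compute a $\sigma\in(0,1]$ of length $L^{O(1)}$ such that every nonzero coordinate of a vertex of $P$ is at least $\sigma$. Put $\varepsilon=\sigma/N$. For a nonempty $J\subseteq\{1,\dots,N\}$, define

$$
P_J=\{x\in P:x_j=0\text{ for }j\notin J\},\qquad
Q_J=\{x\in P_J:x_j\ge\varepsilon^{|J|}\text{ for }j\in J\}.
$$

A vertex of $P$ with support $J$ lies in $Q_J$. Hence (2) holds as soon as $f(\bar\lambda)^Tx\ge0$ on every $Q_J$.

**Lemma 7.** *Suppose that $f^Tx\ge0$ on $Q_J$. In $L^{O(1)}$ operations one can find an index $j\in J$ such that $f^Tx\ge0$ on $Q_I$ for every $I$ with $j\in I\subseteq J$.*

**Proof.** If some coordinate $j\in J$ vanishes on all of $P_J$, take that $j$. The sets $Q_I$ in question are then empty. This case includes $P_J=\emptyset$ and can be detected by (T).

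Otherwise, choose for each coordinate in $J$ a vertex of $P_J$ at which it is positive. The average $\bar x$ of these vertices satisfies $\bar x_i\ge\varepsilon$ for all $i\in J$.

Minimize $f^Tx$ over $P_J$ by (T). This gives an optimal point $x^*$, the optimal value $v$, and dual slacks $z\ge0$ indexed by $J$, with

$$
f^Tx=v+z^Tx\quad\text{on }P_J,\qquad z^Tx^*=0 .
$$

Let $j$ maximize $z_j$, and put $\beta=\varepsilon^{|J|-1}$. The point $(1-\beta)x^*+\beta\bar x$ lies in $Q_J$. Therefore

$$
0\le v+\beta z^T\bar x\le v+\beta z_j .
$$

If $j\in I\subsetneq J$ and $x\in Q_I$, then $x_j\ge\beta$, so $f^Tx\ge v+\beta z_j\ge0$. The case $I=J$ is the hypothesis. **Q.E.D.**

**The first family.** The regions are the sets $J\subseteq\{1,\dots,N\}$. The constraints of $J$ are indexed by its nonempty subsets $I$. Constraint $I$ is the convex set

$$
\{\lambda:f(\lambda)^Tx\ge0\text{ for all }x\in Q_I\},
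$$

and its depth in $J$ is $1+|J\setminus I|$. Property (G1) holds because the polytopes $Q_I$ have at most $4^N$ vertices in all.

To perform $\mathrm{Cut}(J,s,\lambda)$, start with $J_0=J$. For $i=0,\dots,s-1$, test by (T) whether $\lambda$ satisfies constraint $J_i$. If it does not, then $\lambda\notin K(J,s)$. If it does, delete from $J_i$ the index given by Lemma 7, and call the result $J_{i+1}$.

By induction, every constraint of $J$ violated by $\lambda$ is a subset of $J_i$. If some $J_i$ is empty, there is no such constraint, and we return the empty region. Otherwise we return $J_s$. All violated constraints then have depth greater than $s$ in $J$, and their depth in $J_s$ is smaller by $s$. This proves (G2).

The base routine for this family must make $f(\lambda)^Tx\ge0$ on $Q_J$ for every $J$ in a list. The second family provides such a routine. Its depth is a piecewise linear version of the logarithmic barrier.

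Put

$$
\gamma=\frac1{200N^3},\qquad q=1-\gamma ,
$$

and choose an integer $E=L^{O(1)}$ with $q^E\le\varepsilon^N$. Define

$$
\phi_i(u)=-i+\frac{u/q^i-1}{\gamma}\quad(0\le i<E),\qquad
\phi=\min_i\phi_i,\qquad
\psi(x)=\sum_{j\in J}\phi(x_j).
$$

On $[q^E,1]$, the function $\phi$ interpolates the concave function $\ln u/\ln(1/q)$ linearly between the points $q^i$. At these points the values are consecutive integers. Hence

$$
\frac{\ln u}{\ln(1/q)}-1\le\phi(u)\le\frac{\ln u}{\ln(1/q)}, \tag{5}
$$

and $-NE\le\psi\le0$ on $Q_J$.

**The second family.** A region is a triple $(J,U,a)$ with these properties:

- $U$ is $Q_J$, or the intersection of $Q_J$ with one rational halfspace;
- $a\in[-NE,0]$ is a half-integer;
- $\psi\le a$ on $U$.

The constraints are indexed by the points $x\in U$. Constraint $x$ is the set $\{\lambda:f(\lambda)^Tx\ge0\}$, and its depth is $a-\psi(x)$. In the region $(J,Q_J,0)$, every point of $Q_J$ has depth at most $NE$.

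**Lemma 8.** *The second family satisfies (G1) and (G2). All regions produced by Cut from the regions $(J,Q_J,0)$ have length $L^{O(1)}$, uniformly in $\lambda$ and in the number of cuts.*

**Proof.** Write $f=f(\lambda)$ and consider the linear program

$$
\begin{array}{ll}
\text{minimize}& f^Tx\\
\text{subject to}& x\in U,\quad u_j\le\phi_i(x_j)\ \ (j\in J,\ 0\le i<E),\quad\sum_ju_j\ge a-s .
\end{array}\tag{6}
$$

Its feasible set is a polytope with $L^{O(1)}$ defining inequalities. Its projection on $x$ is the set of points of depth at most $s$. The polytope has $2^{L^{O(1)}}$ vertices, which proves (G1). Solving (6) by (T) decides whether $\lambda\in K(R,s)$.

If (6) is infeasible, then $\psi<a-s$ on $U$, and we return $(J,U,a-s)$.

Suppose that (6) has a nonnegative optimal value. Let $\pi_{ji}\ge0$ be optimal multipliers of the inequalities $u_j\le\phi_i(x_j)$, and let $\mu\ge0$ be that of the last inequality. The variables $u_j$ are free, so $\sum_i\pi_{ji}=\mu$ for each $j$. By duality,

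$$
f^Tx\ge\sum_{j,i}\pi_{ji}\phi_i(x_j)-\mu(a-s)\qquad\text{for all }x\in U. \tag{7}
$$

If $\mu=0$, no constraint is violated, and we return the empty region. Otherwise put

$$
\Lambda(x)=\sum_{j,i}\frac{\pi_{ji}}{\mu}\,\phi_i(x_j).
$$

By (7), every $x\in U$ with $f^Tx<0$ has $\Lambda(x)<a-s$.

For each $j$, replace $(\pi_{ji}/\mu)_i$ by a nearby dyadic probability vector, by rounding its partial sums. On $[0,1]$ we have $|\phi_i|\le E+q^{-E}/\gamma$. So a fixed precision of $L^{O(1)}$ bits, reached by binary search, gives an affine function $\tilde\Lambda$ with $|\tilde\Lambda-\Lambda|\le1/2$ on $Q_J$. Also $\tilde\Lambda\ge\psi$, since the rounded weights are probability vectors.

Return $(J,U',a')$, where

$$
a'=a-s+\tfrac12,\qquad U'=\{x\in Q_J:\tilde\Lambda(x)\le a'\}.
$$

Then $\psi\le a'$ on $U'$. Every violated constraint lies in $U'$, and its depth has decreased by $s-1/2\ge s/2$.

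In either case, if the new value of $a$ is below $-NE$, the region has no points and we return the empty region instead. The new halfspace replaces the old one, so lengths do not accumulate. **Q.E.D.**

**Lemma 9.** *For each region $R=(J,U,a)$, one can find in $L^{O(1)}$ operations a set $X_R\subset\mathcal C$ of at most $2N$ points, of length $L^{O(1)}$, whose convex hull contains all points of $U$ of depth at most 1.*

**Proof.** If no point has depth at most 1, take $X_R=\emptyset$. Otherwise find such a point $p$ from the constraints of (6) with $s=1$.

Let $x$ be any point of depth at most 1. The midpoint of $x$ and $p$ lies in $U$, so $\psi$ is at most $a$ there. At $x$ and at $p$ it is at least $a-1$. By (5),

$$
\sum_{j\in J}\ln\frac{x_j+p_j}{2\sqrt{x_jp_j}}\le(N+1)\ln(1/q)\le4N\gamma=\frac1{50N^2}. \tag{8}
$$

Every term of the sum is nonnegative. With $\zeta=x_j/p_j$, the $j$th term equals

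$$
\frac12\ln\Big(1+\frac{(\zeta-1)^2}{4\zeta}\Big).
$$

If $|\zeta-1|>1/N$, this is at least $\frac12\ln(1+\frac1{8N^2})\ge\frac1{32N^2}$, which contradicts (8). Hence $x_j=p_j(1+u_j)$ for $j\in J$, with $\|u\|_1\le1$.

Let $G_J$ consist of the columns of $G$ in $J$, and let $\Pi$ be the orthogonal projector of $R^J$ onto the null space of $G_J\,\mathrm{diag}(p_J)$. This space contains $e$ and $u$. Let $X_R$ consist of the points

$$
\mathrm{diag}(p_J)\,(e\pm\Pi e_i),\qquad i\in J,
$$

extended by zeros outside $J$. The entries of $\Pi$ have absolute value at most 1, so these points lie in $\mathcal C$. Since $u=\sum_iu_i\Pi e_i$ and $\|u\|_1\le1$, the point $x$ is a convex combination of them. **Q.E.D.**

Thus one call of the master, on the union of the sets $X_R$, is a base routine for the second family. We can now state the main result.

**Theorem 10.** *Let $A$ be an integer matrix of bit length $L$, and let $b,c,D,h$ be arbitrary rational data, where $D$ has $k$ rows. There is a randomized algorithm, whose answer is always correct, that finds optimal solutions of (LP) and (LD) or reports that (LP) is infeasible or unbounded. With $\Phi$ as in (4), it has the following properties.*

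1. *In expectation it solves $\Phi$ linear programs, each with $k+1$ equations and $L^{O(1)}$ nonnegative variables, and performs $\Phi$ further operations.*
2. *Its expected total number of operations is $2^{O(\sqrt{k\log k})}L^{O(1)}$.*
3. *If the whole input has bit length $B$, every number computed has length at most $\Phi\,B^{O(1)}$.*

**Proof.** Choose $\ell=L^{O(1)}$ so that $\ell\ge\max\{d,L,NE\}$ and (G1) holds for both families.

Apply Corollary 6 to the first family and the single region $\{1,\dots,N\}$. All its constraints have depth at most $N$, so the answer satisfies (2).

The base routine of this application receives at most $M_0$ sets $J$. Implement it by applying Corollary 6 to the second family and the regions $(J,Q_J,0)$. The base routine of that second application calls the master on at most $2NM_0$ points, by Lemma 9.

Every point formed lies in the convex hull of the master's answers. We have therefore built a completion. It makes $\Phi$ calls of the master and $\Phi$ other operations in expectation. Lemmas 1 and 2 now give correctness and part 1.

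For part 2, solve the master problems by (S). It remains to bound $\Phi$. If $k\le\log^3L$, then $\Phi=L^{O(1)}$. If $k>\log^3L$, then

$$
\Phi\le2^{O(k^{1/3}\log k)}\le2^{O(\sqrt k)} .
$$

For part 3, all regions and all points sent to the master have length $L^{O(1)}$. The master's answers therefore have length $B^{O(1)}$. The two applications of Corollary 6 increase this by a factor $\Phi$. The calls of (T) use these points only to form objective vectors, and their own numbers are of polynomial length. **Q.E.D.**

**Corollary 11.** *Consider a linear program whose constraint matrix is an integer matrix of bit length $L$ extended either by $k$ arbitrary rational rows or by $k$ arbitrary rational columns. If $k=O(\log^2L/\log\log L)$, it can be solved exactly in an expected number of $L^{O(1)}$ operations, on numbers of polynomial length.*

**Proof.** The standard transformations put the problem in the form (LP) in the first case and (LD) in the second. If (LP) turns out to be infeasible, a second run with $b=0$ and $h=0$ decides whether (LD) is feasible. For the stated $k$, both $\Phi$ and $2^{O(\sqrt{k\log k})}$ are $L^{O(1)}$. **Q.E.D.**

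For example, take a minimum cost flow or multicommodity flow problem of combinatorial size $n$, with $O(\log^2n/\log\log n)$ additional budget constraints. It is solvable in expected strongly polynomial time, whatever the costs, capacities and budget coefficients are.

## 5 A deterministic algorithm

The generic algorithm uses randomness only to shorten its lists. Set $r=8$, drop the bound $M_0$, and replace each call of Sample by a call of Solve on the whole list. Lemma 4 is unchanged, now with $C=2$ and $t=8(d+1)^2$.

The recursion has $O(\log\ell)$ levels. Each level multiplies the number of calls by $t$ and the length of the lists by at most $t^8$. Both applications in Section 4 together therefore make $L^{O(\log k)}$ calls of the master, each on $L^{O(\log k)}$ points.

Chazelle and Matoušek [5] solve a linear program with $d$ equations and $M$ nonnegative variables deterministically in $d^{O(d)}M$ operations. Using their algorithm for the master gives the following.

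**Theorem 12.** *Under the assumptions of Theorem 10, (LP) and (LD) can be solved deterministically in $k^{O(k)}L^{O(\log k)}$ operations.*

An empty $A$ is allowed, so (LP) includes every linear program with $k$ equations. Any improvement of the dependence on $k$ in part 2 of Theorem 10 would thus apply to general linear programming. Conversely, by part 1, a better algorithm for $k+1$ equations carries over to (LP) at the cost of the factor $\Phi$.

The exponent of $L$ in our bound is large, and we have not tried to reduce it. We do not know whether a deterministic algorithm can keep this exponent independent of $k$. We also leave open the case in which arbitrary rows and arbitrary columns, besides $b$ and $c$, are present together. Our proof needs the cone $\mathcal C$ to have a short integer description, and arbitrary columns destroy that property.

## References

[1] R. Agarwala and D. Fernández-Baca, "Weighted multidimensional search and its application to convex optimization," *SIAM Journal on Computing* 25 (1996) 83-99.

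[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140-178.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, "Interior point methods are not worse than simplex," arXiv:2206.08810.

[4] T. M. Chan, "An optimal randomized algorithm for maximum Tukey depth," in: *Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms* (2004) 430-436.

[5] B. Chazelle and J. Matoušek, "On linear-time deterministic algorithms for optimization problems in fixed dimension," *Journal of Algorithms* 21 (1996) 579-597.

[6] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM* 42 (1995) 488-499.

[7] E. Cohen and N. Megiddo, "Maximizing concave functions in fixed dimension," in: P. M. Pardalos, ed., *Complexity in Numerical Optimization* (World Scientific, 1993) 74-87.

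[8] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time," arXiv:2610.26073 (2026).

[9] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Operations Research* 8 (1960) 101-111.

[10] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674-675.

[11] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* 7 (1987) 49-65.

[12] G. Kalai, "A subexponential randomized simplex algorithm," in: *Proceedings of the 24th ACM Symposium on Theory of Computing* (1992) 475-482.

[13] J. Matoušek, M. Sharir, and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996) 498-516.

[14] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *Journal of the ACM* 31 (1984) 114-127.

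[15] G. L. Miller and D. R. Sheehy, "Approximate centerpoints with proofs," *Computational Geometry* 43 (2010) 647-654.

[16] C. H. Norton, S. A. Plotkin, and É. Tardos, "Using separation algorithms in fixed dimension," *Journal of Algorithms* 13 (1992) 79-98.

[17] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250-256.

[18] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79-120.

[19] X. Xu and Y. Ye, "A generalized homogeneous and self-dual algorithm for linear programming," *Operations Research Letters* 17 (1995) 181-190.

[20] Y. Ye, M. J. Todd, and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53-67.
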